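\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Eb}{\overline{E}}
\newcommand{\Pb}{\overline{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\LOC}{\mathrm{LOC}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\gap}{\operatorname{gap}}

\title{On the Stability of Prices in Convex Energy Markets with Non-Merchant Storage and Random Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A market with non-merchant storage is cleared over finite horizons, and its prices depend on how these horizons are joined, even under perfect foresight. Each junction costs a bounded amount of welfare, but it can change the price of every period. This work shows that a little randomness in demand limits the effect. We consider convex markets with any network and any number of storage systems, in which nodal and storage balances can be violated at a finite penalty price. We assume that the demand at a given node and hour has, on each day, a bounded density conditional on all other data. Independence, stationarity, discounting and strict convexity are not needed. We prove that any prices with a small expected lost opportunity cost per day are close, at that node and hour, to the full-horizon prices, in expectation and on average over days. The bound does not depend on the length of the horizon. In the same sense, a long window around each day gives nearly the same price under all boundary conditions and all choices of dual solution. For stationary data, this price converges almost surely to a unique limit. The convergence rate is a negative power of a logarithm, and we show that only the power can be improved.
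\end{abstract}

\section{Introduction}\label{sec:intro}

Storage links each day of an energy market to the next. When the storage is \emph{non-merchant}, it submits no price bids and the market operator schedules it. The operator must then decide how much energy to leave at the end of each market horizon, and this decision affects the prices of all participants.

Fr\"olke, Prat, Pinson, Lusby and Kazempour \cite{Frolke} show that the difficulty remains when the level is chosen perfectly. The split market can admit \emph{weak} dual solutions, which are not prices of the full-horizon market and do not support the dispatch of the storage. Their remedy takes the full-horizon price and level at the junction as inputs, and assumes a last day after which nothing matters. This leaves a basic question open. Any horizon that can be solved has boundary conditions of its own. Do the bids determine the prices, or can arbitrary choices at the boundary move them throughout the horizon, however long it is?

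Several pricing rules reduce lost opportunity costs across horizons \cite{Hua,Zhao,Cho}, and virtual linking bids ensure cost recovery for the storage \cite{VLB}. These works assess prices through the incentives that they give. However, two price sequences can both give almost perfect incentives and divide the surplus in very different ways. Forecast horizons for storage scheduling are studied in \cite{Cruise,HowLong}, and \cite{HowLong} shows that they need not exist. In optimal control, boundary effects decay exponentially under second-order and controllability or stabilizability conditions \cite{Na,Shin}, and for certain diffusions whose noise acts on the state and cannot be foreseen \cite{Conforti}. A linear market with perfect foresight need not satisfy either type of condition.

The closest results come from probability. Aldous \cite{Aldous} calls an optimum \emph{asymptotically essentially unique} if all nearly optimal solutions are close to it, and proves this property for random assignment. Aldous, Bordenave and Lelarge \cite{ABL} quantify it for a particular binary chain with independent costs. Aizenman and Wehr \cite{AW} show that disorder removes the influence of boundary conditions on averaged quantities in low dimensions. Their argument controls individual quantities when these are monotone in the boundary conditions. Nodal prices in a meshed network are not monotone in general. We know of no result of this kind for general convex multi-period problems.

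This work has two messages. The first is that, once demand is slightly random, approximate dispatch-following incentives determine the prices approximately, uniformly in the length of the horizon. The second is that the convergence can be very slow. Throughout, the market is convex and has a finite penalty price, and randomness means a bounded conditional density.

Our main contribution is Theorem~\ref{thm:main}. It bounds the expected average distance to the full-horizon prices in terms of the lost opportunity cost \emph{per day}. The market enters the bound only through the penalty price and the total storage capacity. The theorem gives a similar bound for the dispatch of a generator whose offer price is random. Our second contribution, Theorem~\ref{thm:window}, covers all boundary conditions at once. It shows that a stationary market has unique infinite-horizon prices, which can be approximated from finitely many past and future bids. Finally, Theorem~\ref{thm:slow} shows that a logarithmic rate cannot be avoided under our assumptions. Even with independent Gaussian demand, no polynomial rate holds uniformly in the number of storage systems.

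Section~\ref{sec:model} presents the model, and Section~\ref{sec:examples} illustrates the problem. Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:restore} treats pricing on windows, and Section~\ref{sec:rate} the speed of convergence. Section~\ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

\section{Market Model and Definitions}\label{sec:model}

We describe the storage, the clearing and the prices, and then state the assumption on the data. The days are $t=1,\dots,T$. All random objects and selections are taken to be measurable.

\subsection{Storage Model}

There are $m$ storage systems, with capacities $\Eb_i>0$ and total capacity $\Eb=\sum_i\Eb_i$. Their levels at the end of day $t$ form a vector $x_t\in\K=\prod_i[0,\Eb_i]$, and $x_0=E^{\mathrm{init}}$ is given. Within a day, each system may have any convex constraints and costs. This allows power limits, leakage and the usual convex model of charging losses.

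\subsection{Market-Clearing Formulation}

A \emph{product} $k\in\{1,\dots,n\}$ is a node together with an hour of the day. The vector $z_t\in\R^n$ contains the fixed net injections of day $t$, that is, renewable output minus inelastic demand. A dispatch is \emph{balanced} if the net withdrawals of the other participants, including the network, add up to $z_t$ on each day. Let $U_t(y,x,z)$ be the largest welfare of day $t$ when the storage starts at $y$, ends at $x$, and the fixed injection is $z$.

\begin{assumption}\label{as:cap}
Each $U_t:\K\times\K\times\R^n\to\R$ is concave, and
\[
|U_t(y,x,z)-U_t(y',x',z')|\le\Lambda\big(\|y-y'\|_1+\|x-x'\|_1+\|z-z'\|_1\big).
\]
\end{assumption}

This holds for any convex clearing problem with finite value in which the nodal balances, and the opening and closing storage balances, can be violated at the penalty price $\Lambda$. For the storage model of \cite{Frolke}, nodal slack is enough, since a change in $y$ or $x$ is equivalent to a change in the injection of the first or last hour. We write $M=\Lambda\Eb$ for the value of one full charge at the penalty price.

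The \emph{full-horizon} market has value
\begin{equation}\label{eq:full}
F(z)=\max_{x_1,\dots,x_T\in\K}\ \sum_{t=1}^T U_t(x_{t-1},x_t,z_t).
\end{equation}
For an interval of days $\I$, the \emph{constrained} market maximizes the same sum over $\I$, with initial level $\alpha\in\K$ and final level $\beta\in\K$. Its value is $F_\I^{\alpha,\beta}(z)$. A \emph{split-horizon} market divides the horizon into intervals, fixes a level at each junction, and clears the intervals separately. The level on day $T$ is free unless stated otherwise.

\subsection{Dual Problem and Pricing}

The \emph{prices} of any of these markets are the optimal dual variables of its nodal balances. Equivalently, they are the supergradients of its value with respect to $z$. They lie in $[-\Lambda,\Lambda]$ and need not be unique. An asterisk denotes a solution of the full-horizon market.

\subsection{Market Properties}

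Consider prices $\lambda$ and a balanced dispatch with welfare $\SW$. The \emph{lost opportunity cost} of a participant is its best possible profit at $\lambda$ over the whole horizon, minus its profit under the dispatch. Since the participants are coupled only by the nodal balances, these amounts add up to
\begin{equation}\label{eq:loc}
\LOC=\sup_{z'}\big\{F(z')-F(z)-\lambda\cdot(z'-z)\big\}+\big(F(z)-\SW\big).
\end{equation}
Both terms are non-negative. The market is efficient in the sense of \cite{Frolke} exactly when $\LOC=0$. A participant that can stay idle at no cost never loses more than its lost opportunity cost, so $\LOC$ also bounds failures of cost recovery.

\begin{lemma}\label{lem:basic}
Let Assumption~\ref{as:cap} hold.
\begin{enumerate}
\item[(i)] A split-horizon market with $S$ junctions has $\LOC\le 2SM$, for all junction levels and all choices of prices. If the level on day $T$ is also fixed, then $\LOC\le(2S+1)M$.
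\item[(ii)] Clear an interval with any constraints or valuations on its initial and final levels. On each subinterval $\I$, its prices are prices of a constrained market on $\I$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{ap:basic}.
\end{proof}

\subsection{Random Data}

The bids, network parameters and injections of all days may have any joint distribution. The operator may know their realization in advance.

\begin{definition}[Diffuse input]\label{def:diffuse}
A sequence of scalar inputs $(\zeta_t)_t$, one for each day, is \emph{$\sigma$-diffuse} if each $\zeta_t$ has a density bounded by $1/\sigma$, conditional on all other data of all days.
\end{definition}

For example, take an arbitrary demand process and add independent errors, uniform on an interval of length $\sigma$. The result is $\sigma$-diffuse, whatever its trends, seasons and correlations.

\section{Prices under Arbitrary Choices of the Final Storage Level}\label{sec:examples}

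By Lemma~\ref{lem:basic}, long market intervals make the lost opportunity cost per day small. The next two examples show why this does not settle the question of prices. Both have one hour per day and one lossless storage of capacity $2.5$.

\subsection{Illustrative Example I: One Level Moves All Prices}

Demand is $2$ on every day. Two generators, each with capacity $2$, offer at prices $2$ and $9$, and $E^{\mathrm{init}}=1$. Fix the final level at $1-\delta$, with $0<\delta<1$. It is optimal for the cheap generator to produce $2-\delta/T$ on each day, so every price equals $2$. With final level $1+\delta$, it is optimal for the expensive generator to produce $\delta/T$ on each day, so every price equals $9$.

The two outcomes differ in welfare by $11\delta$, and both have $\LOC\le M$. The payments of the load differ by $14T$. Some assumption beyond convexity is therefore needed.

\subsection{Illustrative Example II: Randomness Does Not Remove Weak Duals}

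We add randomness to the second example of \cite{Frolke}. Day 1 has no demand, and $2$ units are offered at price $5$. Day 2 has the two generators above, and a demand $D$ that is uniform on $[2.5,3.5]$. With perfect foresight, the optimal junction level is $D-2$. The cheap generator then runs exactly at capacity on day 2, and every price in $[2,9]$ clears that day. This happens for every value of $D$.

One might expect a random demand to avoid the kinks of the supply curve. It does not, because the optimal level moves with the demand. The proof below overcomes this by finding levels that are almost optimal and do not depend on the demand being priced.

\section{Stability of Prices in the Multi-Interval Market Clearing}\label{sec:main}

We state the main result, prove a general statement about chains of concave functions, and apply it to the primal and dual clearing problems.

\subsection{Prices and Dispatch of Nearly Efficient Markets}

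\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:cap} hold, and let $J\ge1$ be an integer. Consider any rule that produces prices $\lambda$ and a balanced dispatch with
\begin{equation}\label{eq:hyp}
\frac{\E[\LOC]}{T}\le M(2J)^{-J}.
\end{equation}
\begin{enumerate}
\item[(i)] If the injections $(z_{tk})_t$ of a product $k$ are $\sigma$-diffuse, then
\[
\frac1T\sum_{t=1}^T\E|\lambda_{tk}-\lambda^*_{tk}|\le 8\Lambda\sqrt{\Eb/\sigma}\;J^{-1/4}.
\]
\item[(ii)] Let $p_t\in[0,\Pb]$ be the output of a generator in a given hour of day $t$, at cost $c_tp_t$. If $(c_t)_t$ is $\sigma$-diffuse, and Assumption~\ref{as:cap} holds for all values of these offers, then
\[
\frac1T\sum_{t=1}^T\E|p_t-p_t^*|\le 12\sqrt{\Pb M/\sigma}\;J^{-1/4}.
\]
\end{enumerate}
\end{theorem}

If the expected lost opportunity cost per day is a small number $\eta$, we can take $J$ of order $\log(M/\eta)/\log\log(M/\eta)$. Both bounds thus tend to zero with $\eta$, uniformly in $T$, $m$, $n$ and the bids. By Lemma~\ref{lem:basic}, condition \eqref{eq:hyp} holds for every split-horizon market whose intervals have at least $2(2J)^J$ days. Its junction levels and dual solutions may be chosen adversarially, with knowledge of all the data.

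\subsection{Approximate Supergradients of a Chain}

Fix weights $w_i\ge0$ with sum $W>0$, and let $\|u\|=\sum_iw_i|u_i|$. A \emph{chain} is a function
\[
\Phi(\zeta)=\max_{u_1,\dots,u_N\in[0,1]^m}\ \sum_{t=1}^Nf_t(u_{t-1},u_t,\zeta_t),\qquad\zeta\in\R^N,
\]
where each $f_t$ is concave, $f_1$ does not depend on its first argument, and
\begin{equation}\label{eq:lip}
|f_t(u,v,s)-f_t(u',v',s')|\le\|u-u'\|+\|v-v'\|+A|s-s'|.
\end{equation}
For $\mu\in\R^N$, let $\gap(\mu)=\sup_{\zeta'}\{\Phi(\zeta')-\Phi(\zeta)-\mu\cdot(\zeta'-\zeta)\}$.

\begin{proposition}\label{prop:chain}
Let $f_1,\dots,f_N$ and $\zeta$ be random. Assume that each $\zeta_t$ has a density bounded by $1/\sigma$, conditional on all the $f_s$ and all $\zeta_s$ with $s\ne t$. Let $R\ge2$ and $J\ge1$ be integers, and let $\mu^1,\dots,\mu^R$ be random vectors with $\E[\gap(\mu^r)]\le NW(RJ)^{-J}$ for each $r$. Then
\[
\frac1N\sum_{t=1}^N\E\Big[\max_r\mu^r_t-\min_r\mu_t^r\Big]\le8\sqrt{AW/\sigma}\;J^{-1/4}.
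\]
\end{proposition}

The first step of the proof is an energy-increment argument, as used for regularity lemmas \cite{Tao}. The last step, in which all inputs but one are fixed, is standard in smoothed analysis \cite{BV}.

\begin{proof}
Let $u^*$ be a maximizer at $\zeta$. For integers $t$ outside $\{1,\dots,N\}$, set $f_t=0$, $\zeta_t=0$ and $u_t^*=0$. Let $B=RJ$.

\emph{Step 1: choice of a time scale.}
For $j=0,\dots,J$, divide the integers into blocks of $B^j$ consecutive days, one of which starts on day 1. Let $u^j_t$ be the conditional expectation of $u_t^*$, given all the $f_s$ and those $\zeta_s$ for which $s$ lies in the block of $t$. The blocks are nested, so each coordinate of $(u_t^j)_j$ is a martingale with values in $[0,1]$. Its expected squared increments add up to at most $1/4$. By the Cauchy--Schwarz inequality, its expected absolute increments add up to at most $\sqrt J/2$. Hence there is a deterministic $j\le J-1$ with
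\begin{equation}\label{eq:scale}
\sum_t\E\|u_t^{j+1}-u_t^j\|\le\frac{NW}{2\sqrt J}.
\end{equation}
We fix this $j$ and write $b=B^j$.

\emph{Step 2: the path $u^{j+1}$ is nearly optimal.}
Define its shortfall by
\[
\kappa=\Phi(\zeta)-\sum_tf_t(u^{j+1}_{t-1},u^{j+1}_t,\zeta_t)\ge0.
\]
Suppose that $t-1$ and $t$ lie in the same block of length $B^{j+1}$. Both levels are then conditional expectations given the same information, which includes $f_t$ and $\zeta_t$. Jensen's inequality gives
\[
\E\big[f_t(u^*_{t-1},u^*_t,\zeta_t)-f_t(u^{j+1}_{t-1},u^{j+1}_t,\zeta_t)\big]\le0.
\]
The difference is bounded by \eqref{eq:lip}, so the expectation exists. The same inequality holds for $t=1$. If $t\ge2$ starts a block, we first replace $u^{j+1}_{t-1}$ by the conditional expectation of $u_{t-1}^*$ given the information of that block. This changes $f_t$ by at most $W$. There are at most $N/B^{j+1}$ such days, so
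\begin{equation}\label{eq:short}
\E[\kappa]\le NW/B^{j+1}.
\end{equation}

\emph{Step 3: most local gaps are small.}
For $1\le t\le N$, consider the window of days $t-b+1,\dots,t+b$. Let $G_t(\alpha,\beta,v)$ be the largest sum of the $f_s$ over this window when $u_{t-b}=\alpha$, $u_{t+b}=\beta$, and $\zeta_t$ is replaced by $v$. Set
\[
\hat g_t(v)=G_t(u^{j+1}_{t-b},u^{j+1}_{t+b},v),\qquad
\ell^r_t=\sup_v\big\{\hat g_t(v)-\hat g_t(\zeta_t)-\mu_t^r(v-\zeta_t)\big\}\ge0.
\]
Let $\mathcal C$ be the days of $\{1,\dots,N\}$ in one residue class modulo $2b$. Their windows are disjoint. Let $\zeta'$ be any vector that agrees with $\zeta$ outside $\mathcal C$. Starting from $u^{j+1}$, re-optimize the path for $\zeta'$ inside each of these windows, keeping the levels at their ends. Before this change, window $t$ contributes at most $\hat g_t(\zeta_t)$. Therefore
\[
\Phi(\zeta')\ge\Phi(\zeta)-\kappa+\sum_{t\in\mathcal C}\big(\hat g_t(\zeta'_t)-\hat g_t(\zeta_t)\big).
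\]
Subtracting $\mu^r\cdot(\zeta'-\zeta)$ and taking the supremum gives $\sum_{t\in\mathcal C}\ell_t^r\le\gap(\mu^r)+\kappa$. We add over the $2b$ classes and over $r$, and use \eqref{eq:short} and $j+1\le J$:
\begin{equation}\label{eq:local}
\sum_{t=1}^N\sum_{r=1}^R\E[\ell_t^r]\le2bR\Big(\frac{NW}{B^J}+\frac{NW}{B^{j+1}}\Big)\le\frac{4NW}{J}.
\end{equation}

\emph{Step 4: end levels that do not depend on $\zeta_t$.}
Define
\[
g_t(v)=G_t(u^j_{t-b},u^j_{t+b},v),\qquad
d_t=\|u^{j+1}_{t-b}-u^j_{t-b}\|+\|u^{j+1}_{t+b}-u^j_{t+b}\|.
\]
By \eqref{eq:lip}, $|g_t-\hat g_t|\le d_t$ everywhere. Hence, for all $v$ and $r$,
\[
g_t(v)\le g_t(\zeta_t)+\mu_t^r(v-\zeta_t)+\ell_t^r+2d_t.
\]
Fix $h>0$. We use this inequality with $v=\zeta_t-h$ for the largest $\mu^r_t$, and with $v=\zeta_t+h$ for the smallest. The two indices can be taken distinct, so
\begin{equation}\label{eq:range}
\max_r\mu_t^r-\min_r\mu_t^r\le\Gamma_t(\zeta_t)+\frac1h\Big(\sum_r\ell_t^r+4d_t\Big),
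\end{equation}
where $\Gamma_t(v)=\big(2g_t(v)-g_t(v-h)-g_t(v+h)\big)/h$.

The function $g_t$ is concave and $A$-Lipschitz. Thus $\Gamma_t\ge0$, and
\[
\int_\R\Gamma_t(v)\,dv=h\big(g_t'(-\infty)-g_t'(+\infty)\big)\le2Ah.
\]
The days $t-b$ and $t+b$ lie outside the block of length $b$ that contains $t$. Consequently, $g_t$ is determined by the $f_s$ and by the $\zeta_s$ with $s\ne t$. The density bound now gives $\E[\Gamma_t(\zeta_t)]\le2Ah/\sigma$.

By \eqref{eq:scale}, $\sum_t\E[d_t]\le NW/\sqrt J$. Together with \eqref{eq:local}, this bounds the expected average of \eqref{eq:range} by
\[
\frac{2Ah}{\sigma}+\frac{8W}{h\sqrt J}.
\]
Minimizing over $h$ proves the claim.
\end{proof}

The two paths have different roles. The path $u^{j+1}$ uses much more data than one window contains, so it is nearly optimal on most windows. The path $u^j$ uses so little that its levels at the ends of a window ignore the center. Since storage capacity is finite, there is a scale at which the two paths almost agree.

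\subsection{Application to the Primal and Dual Problems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Take $\zeta_t=z_{tk}$ and $u_{ti}=x_{ti}/\Eb_i$. Include $E^{\mathrm{init}}$ and the other injections in the functions $f_t$. Then \eqref{eq:full} is a chain with $w_i=\Lambda\Eb_i$, $W=M$ and $A=\Lambda$. By \eqref{eq:loc}, the vector $(\lambda_{tk})_t$ has gap at most $\LOC$, while $(\lambda^*_{tk})_t$ has gap zero. Proposition~\ref{prop:chain} with $R=2$ gives the bound.

(ii) We now view $F$ as a function of the offers $c$. For $\rho,\rho'\in[-\Lambda,\Lambda]^m$, let
\[
\varphi_t(\rho,\rho',c_t)=\max_{y,x\in\K}\big\{U_t(y,x,z_t;c_t)-\rho\cdot y+\rho'\cdot x\big\}.
\]
For $t=1$, fix $y=E^{\mathrm{init}}$ and omit the term in $\rho$. For $t=T$, omit the term in $\rho'$. The minimax theorem gives
\[
\min_\rho\sum_t\varphi_t(\rho_{t-1},\rho_t,c_t)
=\max_{y,x}\Big\{\sum_tU_t(y_t,x_t,z_t;c_t)-\Lambda\sum_{t<T}\|x_t-y_{t+1}\|_1\Big\}=F(c).
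\]
The last equality holds because, by Assumption~\ref{as:cap}, replacing $y_{t+1}$ by $x_t$ never lowers the objective.

Each $\varphi_t$ is a supremum of affine functions of $(\rho,\rho',c_t)$. Their slopes are at most $\Eb_i$ in absolute value in $\rho_i$ and $\rho_i'$, and at most $\Pb$ in $c_t$. After rescaling $\rho$ to the unit cube, $-F$ is a chain with $W=2M$ and $A=\Pb$. The given dispatch stays feasible when the offers change, so
\[
F(c')\ge\SW-p\cdot(c'-c)\qquad\text{for all }c'.
\]
Hence $p$ has gap at most $F(c)-\SW\le\LOC$ for the chain $-F$, and $p^*$ has gap zero. Proposition~\ref{prop:chain} gives the bound, since $8\sqrt2<12$.
\end{proof}

The theorem makes no claim about storage levels. These can remain undetermined, for example when two identical lossless systems share a node. For the same reason, the proof does not require the randomness to reach every storage system.

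\section{Restoring the Full-Horizon Prices}\label{sec:restore}

We now approximate the full-horizon prices without knowing any full-horizon level or dual variable.

\subsection{Proposed Method}

To price day $t$, clear a \emph{window} that contains all days of the horizon within distance $2L$ of $t$. Use any initial and final condition, and publish the day-$t$ part of any dual solution. The method needs the past bids and perfect foresight over $2L$ days. Past days are re-optimized for pricing only, in the spirit of \cite{Hua}. Example II shows what can happen if they are left out.

Let $\Delta_{tk}(L)$ be the diameter of the set of prices for product $k$ on day $t$, over all constrained markets on such windows and all their dual solutions.\footnote{This quantity is measurable. For one window, the largest price is the limit, as $h\downarrow0$, of the maximum over $(\alpha,\beta)$ of a backward difference quotient with step $h$. The smallest price is treated in the same way.} By Lemma~\ref{lem:basic}, this set contains $\lambda^*_{tk}$. It also contains the prices obtained with a free final level, a cyclic condition, or a value for stored energy. The boundary conditions may be different for every day.

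\begin{theorem}\label{thm:window}
Let Assumption~\ref{as:cap} hold, and let $(z_{tk})_t$ be $\sigma$-diffuse.
\begin{enumerate}
\item[(i)] If $J\ge2$ is an integer and $T\ge L\ge2J^{(2m+1)J}$, then
\[
\frac1T\sum_{t=1}^T\E[\Delta_{tk}(L)]\le16\Lambda\sqrt{\Eb/\sigma}\;J^{-1/4}.
\]
\item[(ii)] If the days are indexed by all integers and the data are stationary, then $\Delta_{tk}(L)\to0$ almost surely as $L\to\infty$, for every $t$. Thus all window prices of product $k$ on day $t$ converge to the same limit.
\end{enumerate}
\end{theorem}

\begin{proof}
Divide the horizon into intervals whose lengths lie in $[L,2L)$. Each window for day $t$ contains the interval of $t$. By Lemma~\ref{lem:basic}, it suffices to prove the bound on one such interval $\I$, of length $N$, for the diameter $\Delta_t$ of the prices of all constrained markets on $\I$. We regard their values as functions of $\zeta=(z_{tk})_{t\in\I}$.

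Choose a grid of $J^m$ points within $\ell^1$ distance $\Eb/(2J)$ of every point of $\K$. Let $F^1,\dots,F^R$, with $R=J^{2m}$, be the values of the constrained markets with both levels on the grid. A concave function of one variable has countably many kinks. By the density assumption, all partial derivatives of each $F^r$ therefore exist at $\zeta$ almost surely. They form its unique supergradient $\mu^r$.

The function $\Phi=\max_{\alpha,\beta}F_\I^{\alpha,\beta}$ is a chain with $W=M$ and $A=\Lambda$, once the maximum over $\alpha$ is included in $f_1$. Since $\Phi-2M\le F^r\le\Phi$, we have
\[
\gap(\mu^r)\le2M\le NM(RJ)^{-J}.
\]
By Proposition~\ref{prop:chain}, the expected average of $\max_r\mu_t^r-\min_r\mu_t^r$ is at most $8\Lambda\sqrt{\Eb/\sigma}\,J^{-1/4}$.

We next pass to levels off the grid. Fix $t$ and all data other than $\zeta_t$. Let $a^+(v)$ and $a^-(v)$ be the largest and smallest of the right derivatives of $F^1,\dots,F^R$ with respect to $\zeta_t$, at $\zeta_t=v$. Both functions are non-increasing, with values in $[-\Lambda,\Lambda]$. Every $F_\I^{\alpha,\beta}$ is uniformly within $M/J$ of some $F^r$. Its prices thus satisfy the supergradient inequality for that $F^r$ up to $2M/J$. For every $h>0$, concavity then gives
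\[
a^-(\zeta_t+h)-\frac{2M}{Jh}\le\lambda_{tk}\le a^+(\zeta_t-h)+\frac{2M}{Jh}.
\]
The functions $a^+(v-h)-a^+(v)$ and $a^-(v)-a^-(v+h)$ are non-negative, and each has integral at most $2\Lambda h$. Hence
\[
\E[\Delta_t]\le\E\Big[\max_r\mu_t^r-\min_r\mu_t^r\Big]+\frac{4\Lambda h}{\sigma}+\frac{4M}{Jh}.
\]
For the best $h$, the last two terms add up to $8\Lambda\sqrt{\Eb/\sigma}\,J^{-1/2}$. This proves (i).

Under stationarity, $\E[\Delta_{tk}(L)]$ does not depend on $t$. The bound for one interval of $L$ days shows that it tends to zero. Since $\Delta_{tk}(L)$ is non-increasing in $L$, it tends to zero almost surely. The sets of prices are non-empty and nested, so their closures shrink to one point.
\end{proof}

\subsection{Market Properties}

In Example I, window prices can alternate between $2$ and $9$ for every $L$. An idle storage then forgoes $7\Eb$ every two days. Diffuse demand rules this out.

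\begin{corollary}\label{cor:loc}
Assume the conditions of Theorem~\ref{thm:window}(i) for all $n$ products. Assume also that $|z_{tk}|\le Q$, and that the participants other than the nodal slack can together inject or withdraw at most $Q$ of each product. Dispatch with a split-horizon market with a junction every $L$ days and arbitrary junction levels, and settle at any window prices. Then
\[
\frac{\E[\LOC]}T\le\frac{2M}L+32nQ\Lambda\sqrt{\Eb/\sigma}\;J^{-1/4}.
\]
\end{corollary}
\begin{proof}
By Lemma~\ref{lem:basic}, the second term of \eqref{eq:loc} is at most $2MT/L$. The first term equals $\Pi(\lambda)+\lambda\cdot z-F(z)$, where $\Pi$ is the sum of the best possible profits. The best profit of the nodal slack is zero at prices in $[-\Lambda,\Lambda]$. On that set, the first term is therefore $2Q$-Lipschitz in the $\ell^1$ norm. It vanishes at $\lambda^*$, and $|\lambda_{tk}-\lambda^*_{tk}|\le\Delta_{tk}(L)$.
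\end{proof}

\section{Speed of Convergence}\label{sec:rate}

The windows in Theorem~\ref{thm:window} are very long. Much shorter ones suffice if the market has a special structure and the errors are independent.

Call a market \emph{zonal} if it is a linear program of the following form. Its only constraints are bounds on single variables and balance equations, for nodes and for storage systems. Each variable enters at most two balances, with opposite signs if it enters two. Opening levels enter as supplies and closing levels as demands. This covers transport networks with lossy storage, but in general not meshed power flow constraints.

\begin{proposition}\label{prop:zonal}
Consider a zonal market that satisfies Assumption~\ref{as:cap}. Let $z_{tk}=\bar z_{t}+\xi_t$, where the $\xi_t$ are independent $N(0,\sigma^2)$ variables, independent of $(\bar z_t)_t$ and of all other data. For $T\ge L$,
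\[
\frac1T\sum_{t=1}^T\E[\Delta_{tk}(L)]\le\frac{2\Lambda\Eb}{\sigma\sqrt L}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:zonal}. It combines monotone comparative statics \cite{Topkis} with the argument of \cite{AW}.
\end{proof}

If either independence or the zonal structure is dropped, no polynomial bound of this kind holds.

\begin{theorem}\label{thm:slow}
In each case below there is a market with one product that satisfies Assumption~\ref{as:cap}, and two conditions on the final level, with prices $\lambda$ and $\lambda'$, such that the stated bound holds.
\begin{enumerate}
\item[(i)] For any $\Lambda,\Eb,\sigma>0$ and integer $J\ge1$, the market is zonal, with one storage, $T=2^J$ days and $\sigma$-diffuse Gaussian injections, and
\[
\frac1T\sum_t\E|\lambda_t-\lambda'_t|\ge\frac\Lambda2\min\Big\{1,\frac{\Eb}{6\sigma J^{3/2}}\Big\}.
\]
\item[(ii)] For any integer $q\ge3$, the market is a linear program with $\Lambda=\Eb=1$, $T=2^{q^2}$ days, $m=q2^q+1$ storage systems and independent $N(0,1)$ injections, and
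\[
\frac1T\sum_t\E|\lambda_t-\lambda'_t|\ge2^{-11q}=2^{-11\sqrt{\log_2T}}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:slow}.
\end{proof}

In both cases the two outcomes have $\LOC\le M$, by Lemma~\ref{lem:basic}. Their lost opportunity cost per day is thus at most $\eta=M/T$, and one of them is at least half the stated distance from $\lambda^*$. By part (i), the price bound in Theorem~\ref{thm:main} cannot decrease faster than $(\log(M/\eta))^{-3/2}$. Taking $L=T$ gives the corresponding statement for Theorem~\ref{thm:window}(i). Part (i) also shows that one lossless storage can carry an arbitrary choice of price across $2^{\lfloor(\Eb/6\sigma)^{2/3}\rfloor}$ days. The markets in part (ii) are general linear programs, and we do not claim that they arise from power flow equations.

\section{Discussion \& Conclusion}\label{sec:conclusion}

Weak duals at a junction do not disappear when demand is random. However, in a convex market with a finite penalty price and diffuse demand, the boundary conditions cannot move prices throughout a long horizon. All pricing rules that make the lost opportunity cost per day vanish produce asymptotically the same prices on average. For stationary data, the full-horizon price used as a benchmark in \cite{Frolke} has a unique infinite-horizon limit.

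The results have limits. The general bounds are too slow to set the length of an operational window, and outside the stationary case they concern averages over days. The exponents $1/4$ and $3/2$ in the upper and lower bounds do not match. We also leave open the rate for a fixed number of storage systems on a meshed network with independent demand errors.

Finally, the benchmark here is perfect foresight, and lost opportunity costs are measured in hindsight. Theorem~\ref{thm:main} applies to rules with imperfect foresight, and shows that they can have small lost opportunity costs only by approximating the perfect-foresight prices. It does not address incentives measured against strategies that are themselves unable to foresee the data.

\appendix

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{ap:basic}

(i) Let $H(z)$ be the sum of the values of the intervals. Moving the level at one junction changes each of the two adjacent days by at most $M$. Hence $F(z')\le H(z')+2SM$ for all $z'$, with one more $M$ if the final level is fixed. The prices form a supergradient of $H$ at $z$, and $\SW=H(z)$. Substitution in \eqref{eq:loc} gives the claim.

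(ii) Let $V(z)$ be the value of the larger market. Let $\alpha$ and $\beta$ be the levels of an optimal path at the ends of $\I$, and let $z'$ agree with $z$ outside $\I$. Re-optimizing this path inside $\I$ shows that
\[
F_\I^{\alpha,\beta}(z')-F_\I^{\alpha,\beta}(z)\le V(z')-V(z)\le\lambda\cdot(z'-z).\qed
\]

\subsection{Proof of Proposition~\ref{prop:zonal}}\label{ap:zonal}

As in Theorem~\ref{thm:window}, it suffices to treat the constrained markets on one interval of $N\ge L$ days. Let $v$ collect the dual variables of all balances. The dual objective $\Psi^{\alpha,\beta}(v)$, to be minimized, is a sum of convex functions of single coordinates and of expressions $av_i-bv_j$ with $a,b\ge0$. Values of $+\infty$ are allowed. It is therefore submodular.

Let $\Psi^+$ correspond to an empty start and a full end. Then $\Psi^+-\Psi^{\alpha,\beta}$ is linear and non-increasing in $v$. Let $v$ minimize $\Psi^{\alpha,\beta}$ and let $v^+$ minimize $\Psi^+$. With $\vee$ and $\wedge$ denoting coordinatewise maximum and minimum,
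\[
\Psi^+(v\vee v^+)-\Psi^+(v^+)\le\Psi^{\alpha,\beta}(v\vee v^+)-\Psi^{\alpha,\beta}(v^+)\le\Psi^{\alpha,\beta}(v)-\Psi^{\alpha,\beta}(v\wedge v^+)\le0.
\]
Thus $v\vee v^+$ also minimizes $\Psi^+$. The prices $\lambda^+_t$ of product $k$ in that market are almost surely unique, so they bound the prices of all constrained markets from above. In the same way, a full start and an empty end give lower bounds $\lambda_t^-$.

The values $F^+$ and $F^-$ of these two markets are Lipschitz in $\xi$ and differ by at most $2M$. Gaussian integration by parts gives
\[
\sum_t\E[\lambda_t^+-\lambda_t^-]=\frac1{\sigma^2}\E\Big[(F^+-F^-)\sum_t\xi_t\Big]\le\frac{2M\sqrt N}{\sigma}.
\]
Dividing by $N$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:slow}}\label{ap:slow}

\paragraph{Part (i).}
We use the noise of the binary tree mechanism from differential privacy \cite{Dwork,Chan}. Attach an independent $N(0,J\sigma^2)$ variable to each dyadic interval of $\{1,\dots,2^J\}$, and collect these variables in a vector $\omega$. Let $Y_t$ be the sum over the $J+1$ intervals that contain $t$. Set $Y_0=0$ and $z_t=Y_t-Y_{t-1}$.

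The set $\{t,\dots,T\}$ is a disjoint union of at most $J$ dyadic intervals. Adding $1$ to their variables increases $z_t$ by $1$ and leaves every other $z_s$ unchanged. Hence, whenever $z_t-\sum_{s\ne t}c_sz_s=a\cdot\omega$, at most $J$ coordinates of $a$ add up to $1$. It follows that $\|a\|_2^2\ge1/J$, so this combination has variance at least $\sigma^2$. The vector $z$ is Gaussian, so the conditional variance of $z_t$ is at least $\sigma^2$. Thus $z$ is $\sigma$-diffuse.

Each $Y_t$ has variance at most $2J^2\sigma^2$. The event $\{\max_t|Y_t|<3\sigma J^{3/2}\}$ therefore fails with probability at most $2^{J+1}e^{-9J/4}<1/2$. Let
\[
\varepsilon=\min\Big\{1,\frac{\Eb}{6\sigma J^{3/2}}\Big\},\qquad
U_t(y,x,z)=-\Lambda\max\{x-y-\varepsilon z,0\},\qquad E^{\mathrm{init}}=\Eb/2.
\]
The injection reaches a lossless storage through a conversion factor $\varepsilon$. Shortages cost $\Lambda$, and curtailment is free.

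On the event above, the path $\Eb/2+\varepsilon Y_t$ stays in $(0,\Eb)$. With final level $0$, the value is $0$. With final level $\Eb$, at least $\Eb/2-\varepsilon Y_T$ must be bought, and buying it on the last day suffices. The value is then $-\Lambda(\Eb/2-\varepsilon\sum_tz_t)$. The event is open in $z$, so on it all prices equal $0$ in the first market and $\varepsilon\Lambda$ in the second.

\paragraph{Part (ii).}
The construction uses code concatenation \cite{Forney}, and is suggested by the near ties of the random energy model \cite{Derrida}. Let $\nu=2^q$ and $\theta=4\cdot16^q$. Choose a set $\mathcal C\subset\{0,1\}^\nu$ of $2^{\nu/8}$ words, any two of which differ in at least $\nu/4$ places. A greedy choice works, because a Hamming ball of radius $\nu/4$ has at most $2^\nu e^{-\nu/8}$ points by Hoeffding's inequality.

\emph{Two functions with close values.}
A block of level $0$ is a day. A block of level $i$ consists of $\nu$ consecutive blocks of level $i-1$, called its children. The horizon is one block of level $q$. We assign to each block two convex piecewise linear functions $V^0,V^1$ of its injections, and set
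\[
\widetilde V^a=\max\{V^a,V^{1-a}-\theta\},\qquad a\in\{0,1\}.
\]
Then $\widetilde V^1-\widetilde V^0$ is $V^1-V^0$ clipped to $[-\theta,\theta]$. For day $t$, let $V^0=0$ and $V^1=z_t$. For a block of level $i\ge1$, with children indexed by $j$, let
\[
V^a=H(\mathcal C_i^a),\qquad\text{where}\quad H(\mathcal C')=\max_{w\in\mathcal C'}\sum_{j=1}^\nu\widetilde V_j^{w_j}.
\]
We claim that disjoint non-empty sets $\mathcal C_i^0,\mathcal C_i^1\subset\mathcal C$ can be chosen so that $\E|V^1-V^0|\le16^i$.

This holds for $i=0$. For the induction step, halve $\mathcal C$ repeatedly, reaching single words after $\nu/8$ rounds. Over all rounds, the average of $\E[H]$ over the parts falls by at most
\[
\sum_j\E|\widetilde V^1_j-\widetilde V_j^0|\le\nu16^{i-1}.
\]
For a part $\mathcal C'$ with halves $\mathcal C^0,\mathcal C^1$,
\[
H(\mathcal C')-\tfrac12\big(H(\mathcal C^0)+H(\mathcal C^1)\big)=\tfrac12\big|H(\mathcal C^1)-H(\mathcal C^0)\big|.
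\]
Some part therefore has $\E|H(\mathcal C^1)-H(\mathcal C^0)|\le16^i$, and we take its halves.

\emph{Their gradients are far apart.}
Call a block \emph{good} if $|V^1-V^0|<\theta$ and at most $\nu/8$ of its children are not good. By Markov's inequality, the probability $\pi_i$ that a block of level $i$ is not good satisfies $\pi_0\le1/\theta$ and $\pi_i\le16^i/\theta+8\pi_{i-1}$. Hence $\pi_i\le2\cdot16^i/\theta\le1/2$.

Almost surely, all the functions are differentiable at $z$. The gradient of $V^a$ is then formed from the gradients of the $\widetilde V_j^{w_j}$, for a maximizing word $w$. In a good block, the maximizing words for $a=0$ and $a=1$ differ at no fewer than $\nu/8$ good children, and $\widetilde V^a=V^a$ near $z$. By induction, a good block of level $i$ satisfies
\begin{equation}\label{eq:far}
\|\nabla\widetilde V^1-\nabla\widetilde V^0\|_1\ge(\nu/8)^i.
\end{equation}

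\emph{Realization as a market.}
We use $m=\nu q+1$ registers with values in $[-\theta,\theta]$, all initially zero. There is one for each level below $q$ and each position among siblings, and one for the whole horizon. On the last day of a block, its register may be set freely. On all other days, changing a register costs the absolute value of the change.

Each block incurs a further cost on its last day. Let $s$ be the end-of-day value of its register, and $s_1,\dots,s_\nu$ those of its children. The cost is $\max\{0,z_t-s\}$ for a day, and
\[
\max_{a\in\{0,1\}}\ \max_{w\in\mathcal C_i^a}\Big(\sum_jw_js_j-as\Big)
\]
for a block of level $i\ge1$. This cost is $1$-Lipschitz in each $s_j$, so it never pays to change a register between setting it and using it.

Given $s$, the least total cost of a block and its descendants is $\max\{V^0,V^1-s\}$. This follows by induction from the inequality
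\[
\max\{V_j^0,V_j^1-s_j\}+w_js_j\ge\widetilde V_j^{w_j},\qquad s_j\in[-\theta,\theta],\quad w_j\in\{0,1\},
\]
which is an equality for both values of $w_j$ when $s_j=\widetilde V_j^1-\widetilde V_j^0$. Fixing the register of the whole horizon at $\theta$ on day $T$ thus gives total cost $\widetilde V^0$. Fixing it at $-\theta$ gives $\widetilde V^1+\theta$. The other final values are left free.

The daily cost is convex and piecewise linear. It is $2$-Lipschitz in each opening and closing register value, and $1$-Lipschitz in $z_t$. Represent the value $s$ by the storage level $(s+\theta)/(2\theta m)$, and let $U_t$ be minus the daily cost divided by $4\theta m$. Then $\Eb=1$, and Assumption~\ref{as:cap} holds with $\Lambda=1$. By \eqref{eq:far} and $m\le4^q$, the expected average price difference is at least
\[
\frac12\cdot\frac{8^{-q}}{4\theta m}\ge2^{-5-9q}\ge2^{-11q}.\qed
\]

\end{document}
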